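# Recoverability from Selection Bias with Shared Mechanisms Is Undecidable over Unspecified Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Bareinboim, Tian, and Pearl showed that one d-separation test decides whether a conditional distribution can be recovered from selection-biased data. We prove that no algorithm extends their test to diagrams that also declare certain variables to share a conditional probability table. For positive distributions over finite domains of unspecified size, recoverability becomes undecidable, although every variable is measured and no external data is involved. This holds when each table serves at most two variables. It also holds when each table serves at most three variables and each measured variable has at most two parents. Neither bound of two can be lowered. In particular, we give a complete polynomial-time test for diagrams in which no two families of measured variables overlap in two variables. For binary variables the problem is decidable, but it is coNP-hard even with at most one parent per measured variable.

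## Introduction

A sample suffers from selection bias when the chance that a unit is recorded depends on the variables under study. The analyst then sees $P(\mathbf v\mid S=1)$, where $S$ indicates inclusion, but wants a population quantity such as $P(y\mid \mathbf x)$. Theorem 1 of (Bareinboim, Tian, and Pearl 2014) settles when this is possible on the strength of a causal diagram alone: exactly when $\mathbf X$ d-separates $Y$ from $S$.

Often the analyst also knows that a mechanism repeats. Suppose that a trait is recorded in a grandparent $X$, a parent $Y$ and a child $W$, and that families enter the study through the child (Fig. 1(a)). The d-separation test rejects $P(y\mid x)$. Yet if the trait is transmitted by the same unknown law in both generations, $P(y\mid x)$ is recoverable. With two children (Fig. 1(b)), it is again not recoverable.

```
(a)  X → Y → W → S        (b)           ↗ W1 ↘
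                                 X → Y          S
                                        ↘ W2 ↗
```

*Figure 1: $Y$, $W$, $W_1$ and $W_2$ use the same table. $P(y\mid x)$ is recoverable in (a) and not in (b).*

Equality of two tables is a qualitative assumption. It specifies no functional form and no selection probability, so one might expect a refined graphical test to account for it. We show that no test can.

### Related work and our contributions

Work on selection bias since 2014 has treated causal effects (Bareinboim and Tian 2015; Correa, Tian, and Bareinboim 2019), generic recovery in discrete models (Evans and Didelez 2015), ancestral graphs (Chen and Mooij 2026), and restricted classes of distributions (Qiu et al. 2026).

Shared tables are the basis of temporal, genetic and relational networks (Koller and Friedman 2009, Ch. 6). Ejaz and Bareinboim (2026) and Rabel and Runge (2026) use them for causal identification. The contrast in Fig. 1 is classical in another language. A positive finite Markov chain on a line is determined by its local conditional distributions (Georgii 1988, Ch. 3), whereas one on a tree need not be (Spitzer 1975).

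The closest negative results concern other questions. Causal identification with context-specific independences is NP-hard (Tikka, Hyttinen, and Karvanen 2019). The do-calculus is incomplete for identification from several marginals (Kivva, Novik, and Kiyavash 2026). The independences implied by two Bayesian network structures are undecidable (Li 2024). We know of no published treatment of the decision problem studied here.

We reduce from the infinite Post correspondence problem. Encoding words by matrices goes back to Paterson (1970), and our use of contractions and squares draws on Dube (1993) and Blondel and Canterini (2003). The main work is to make selection bias enforce the resulting inequalities. We address three questions:

1. **Can the test be extended to shared mechanisms?** No. Over unspecified finite domains, recoverability is undecidable, even if variables share tables only in pairs (Theorem 1).
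2. **Where can it be extended?** Linear programming gives a complete test when no two families overlap in two variables, as in polytrees (Theorem 2).
3. **Does knowing the domains help?** It restores decidability, but the binary case is coNP-hard (Theorem 3).

## Recoverability with Shared Mechanisms

Throughout, $\mathbf V$ is the set of measured variables, and there are no hidden ones. The *family* of $V\in\mathbf V$ consists of $V$ and its parents. Restrictions on parents and families never apply to $S$.

**Definition 1 (Shared diagram).** *A shared diagram is a DAG on $\mathbf V\cup\{S\}$ in which $S$ has no children, together with an ordering of each variable's parents and a partition of $\mathbf V$ into classes. Members of a class have equally many parents.*

*A compatible model assigns finite domains to the variables, a positive table $K_\tau$ to each class $\tau$, and positive probabilities $P(S=1\mid pa_S)$. Members of a class have the same domain, as do their $i$-th parents, and*
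$$P(\mathbf v)=\prod_{V\in\mathbf V}K_{\tau(V)}(v\mid pa_V).$$

**Definition 2 (s-Recoverability).** *$P(y\mid\mathbf x)$ is s-recoverable if any two compatible models with the same domains and the same $P(\mathbf v\mid S=1)$ agree on $P(y\mid \mathbf x)$ for all $y,\mathbf x$.*

When all classes are singletons, this is the definition of Bareinboim, Tian, and Pearl.

Call a variable *free* if it is not a parent of $S$. Call a real function *mixed* if it is identically zero or takes both signs. Write $\operatorname{osc} f=\max f-\min f$.

**Definition 3 (Tilt).** *For given domains, a tilt is a collection of real functions $f_\tau(v\mid pa)$, one per class, such that:*

- *(T1) the sum $F=\sum_{V\in\mathbf V} f_{\tau(V)}(v\mid pa_V)$ depends on no free variable;*
- *(T2) every row $f_\tau(\cdot\mid pa)$ is mixed.*

**Lemma 1.** *The tilts are exactly the collections $f_\tau=\log(K'_\tau/K_\tau)$ obtained from pairs of compatible models with the same biased distribution. Hence a table $K_\tau$ is s-recoverable if and only if $f_\tau=0$ in every tilt.*

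*Proof.* For such a pair, $e^F=P'(\mathbf v)/P(\mathbf v)$ is proportional to $P(S=1\mid pa_S)/P'(S=1\mid pa_S)$, which gives (T1). Rows of both tables sum to one, which gives (T2).

Conversely, for each mixed row $f$ there is a positive probability vector $K$ with $\sum_vK(v)e^{f(v)}=1$, by the intermediate value theorem. Put $K'=Ke^f$. By (T1), $F$ is a function of $pa_S$. For small $c>0$, use selection probabilities $ce^F$ in the first model and $c$ in the second. The biased distributions agree. □

We will repeatedly use the following fact about functions on finite sets.

> **(★)** If $y\mapsto A(y)+B(p)$ is mixed for every $p$, then either $\operatorname{osc}B<\operatorname{osc}A$, or $A$ and $B$ are constants with sum zero.

Indeed, if $A$ is constant, every row is constant and hence zero. Otherwise each $-B(p)$ lies strictly between $\min A$ and $\max A$.

In Fig. 1(a), (T1) says that $f(y\mid x)+f(w\mid y)$ does not depend on $y$. This forces $f(y\mid x)=u(y)-u(x)+c$, and (★) gives $f=0$. In Fig. 1(b), with values $\pm1$, the functions $f_X(x)=x$ and $f(y\mid x)=2y-x$ form a nonzero tilt, since $F=2w_1+2w_2$.

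## Undecidability of Recoverability

**Theorem 1.** *It is undecidable whether $P(y\mid x)$ is s-recoverable in a shared diagram, even when $X$ is a root and the only parent of $Y$. This remains true under either of the following restrictions:*

- *(a) every variable in $\mathbf V$ has at most two parents, and every class has at most three members;*
- *(b) every class has at most two members.*

Since $X$ is a root, the theorem applies equally to the causal effect $P(y\mid do(x))$. We first construct an undecidable problem about linear inequalities and then encode it in two ways.

### Finite traps

We use the following result (Ruohonen 1985; see also Finkel 2015). *Given pairs $(\alpha_1,\beta_1),\dots,(\alpha_k,\beta_k)$ of nonempty words, it is undecidable whether some infinite sequence $j_1j_2\cdots$ satisfies $\alpha_{j_1}\alpha_{j_2}\cdots=\beta_{j_1}\beta_{j_2}\cdots$.* Call such a sequence a *match*.

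Let $\mathcal L_0,\dots,\mathcal L_k$ be finite sets of integer linear forms on $\mathbb R^7\times\mathbb R^7$, each closed under negation, and let $J$ be a positive integer. Call $z'$ a *$j$-successor* of $z$ if $\ell(z,z')<J$ for all $\ell\in\mathcal L_j$. A *trap* is a finite set $Z\subset\mathbb R^7$ such that:

- some point of $Z$ has first coordinate greater than 1;
- for every $j$, every point of $Z$ has a $j$-successor in $Z$.

**Lemma 2.** *From the pairs of words one can compute $\mathcal L_0,\dots,\mathcal L_k$ and $J$ with the following properties. If there is a match, there is no trap. If there is no match, there is a trap $Z\subset[-26,26]^7$ with $0\in Z$ and $Z=-Z$.*

*Proof.* Regard the letters as digits in $\{1,\dots,n-2\}$ for some base $n\ge12$. Write $[\alpha]$ for the number $0.\alpha$. For a finite index word $w$, let $\alpha_w,\beta_w$ be the corresponding concatenations, and put
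$$d=[\alpha_w]-[\beta_w],\qquad \mu=n^{-|\alpha_w|},\qquad \nu=n^{-|\beta_w|},$$
$$E_w=2^{|w|}d^2,\qquad \xi_w=2^{|w|}(d\mu,\ d\nu,\ \mu^2,\ \mu\nu,\ \nu^2).$$

Appending $j$ to $w$ adds $[\alpha_j]\mu-[\beta_j]\nu$ to $d$. It also multiplies $\mu$ and $\nu$ by constants at most $1/n$. Expanding the products gives rational matrices $M_j$ and rational linear forms $\lambda_j$ with
$$\xi_{wj}=M_j\xi_w,\qquad E_{wj}=2E_w+\lambda_j(\xi_w).$$
In the maximum norm, $\|M_j\|\le6/n\le1/2$ and $|\lambda_j(\xi)|\le16\|\xi\|$. Also $\xi_\emptyset=(0,0,1,1,1)$, so $\|\xi_w\|\le1$ for all $w$.

Along an infinite index sequence, $d$ converges, and its value at a prefix $w$ is within $n^{-|w|}$ of the limit. The limit is zero exactly for a match, because expansions with these digits are unique. Thus $E_w\le1$ on every prefix of a match. If there is no match, the limit is a continuous nonvanishing function on the compact space of sequences. In that case there is a $T$ with $E_w>26$ whenever $|w|=T$.

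Write points as $z=(s,q,\xi)$. Define successors by
$$|50s-q'|+16\,\|\xi'-s\xi_\emptyset\|<25\qquad(j=0),\tag{1}$$
$$|2q-q'-\lambda_j(\xi)|+16\,\|\xi'-M_j\xi\|<25\qquad(1\le j\le k).\tag{2}$$
Each left side is the maximum of a finite set of rational linear forms that is closed under negation. Clearing denominators gives the sets $\mathcal L_j$ and the integer $J$.

*Suppose that there are both a match and a trap.* Start at a point of the trap with $s>1$ and take a $0$-successor $(s_0,q_0,\xi_0)$. Then take successors $(s_t,q_t,\xi_t)$ in the trap along the match. Let $w_t$ be the prefix of length $t$, and put
$$\delta_t=\|\xi_t-\xi_{w_t}\|,\qquad \Phi_t=q_t-25+E_{w_t}-16\delta_t .$$
By (1), $\Phi_0>34(s-1)>0$. Let $j$ be the next index after $w_t$, and let $e=\|\xi_{t+1}-M_j\xi_t\|$. Then $\delta_{t+1}\le e+\delta_t/2$, and (2) gives $q_{t+1}>2q_t-25-\lambda_j(\xi_t)+16e$. Therefore
$$\Phi_{t+1}>2(q_t-25+E_{w_t})-24\delta_t\ge2\Phi_t .$$
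Since $E_{w_t}\le1$, the numbers $q_t$ are unbounded. This contradicts the finiteness of the trap.

*Suppose that there is no match.* For $|w|\le T$, put
$$\tilde q_w=25-E_w+3^{|w|-T},\qquad z_w=(0,\ \max\{\tilde q_w,0\},\ \xi_w).$$
Take these points, the origin, and $z_*=(1+3^{-T}/100,\,0,\,0)$. Each has all its successors in this set:

- The point $z_\emptyset$ is a $0$-successor of $z_*$, since the left side of (1) is $25-0.34\cdot3^{-T}$. The origin is a $0$-successor of every other point.
- Let $j\ge1$. If a point has $q=0$, the origin is a $j$-successor, since the left side of (2) is at most $16+8$.
- Let $j\ge1$ and $\tilde q_w>0$, so that $|w|<T$. We have
$$2\tilde q_w-\lambda_j(\xi_w)=25+\tilde q_{wj}-3^{|w|-T}.$$
For the pair $(z_w,z_{wj})$, the second term of (2) vanishes. The expression inside the first term equals $25-3^{|w|-T}$ if $\tilde q_{wj}\ge0$, and lies in $[-16,25)$ otherwise. So $z_{wj}$ is a $j$-successor of $z_w$.

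Adding the negatives of all these points gives the required trap. □

### Three building blocks

A **null root** is a free root whose class has one other member, an isolated free variable. Condition (T1) at the isolated variable makes the tilt of this class constant, and (T2) makes it zero.

A **probe** is a variable whose only child is $S$. Probes share classes only with probes. Given a tilt, fix one value $w_0$ for each probe class and call $f(w_0\mid\cdot)$ the *reading* of that class. When applying (T1), we hold probes at these values.

Conversely, we can *install* any function $\varphi$ in a probe class. Use the domain $\{\pm1\}$ and set $f(w\mid pa)=\varphi(pa)+Mw$, with $M>\max|\varphi|$. This satisfies (T2), and the term $Mw$ is irrelevant to (T1).

A **negator** between two probe classes consists of fresh null roots and one probe from each class. Both probes have these roots as parents, in the same order. Condition (T1) at the roots makes the two readings sum to a constant.

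### Two parents per variable

A *row system* has unknown real functions on $D$ or $D^2$, including a distinguished unary function $r$. Each *constraint* is an expression $L(y,\mathbf a)$ with at most two parameters $\mathbf a$. It is a sum of signed terms, possibly repeated, each of which applies an unknown to distinct variables among $y,\mathbf a$.

A *solution* consists of a finite nonempty set $D$ and a choice of the functions such that, for each constraint, some constant $c$ makes $L(\cdot,\mathbf a)+c$ mixed for all $\mathbf a$.

**Lemma 3.** *From a row system one can construct, in polynomial time, a diagram and query as in Theorem 1(a) such that $P(y\mid x)$ is not s-recoverable if and only if some solution has nonconstant $r$. The same equivalence holds between binary models and solutions with $|D|=2$. If all unknowns are unary and all constraints have one parameter, every variable in $\mathbf V$ has at most one parent.*

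*Proof.* Discard unused unknowns other than $r$. Add the constraint $r(y)$ with one dummy parameter; it is always satisfiable. To every constraint, append the two terms $r(t)-r(t)$ for each of its variables $t$. These will force domains to agree.

For each unknown $\varphi$, create a sufficiently long chain of probe classes $\varphi^0,\varphi^1,\dots$, with a negator between consecutive classes. Up to constants, the readings along the chain are $\varphi,-\varphi,\varphi,\dots$.

For each constraint $L$, create a null root for each parameter and a free child $Y_L$ of these roots, in a class of its own. For each term of $L$, attach to its arguments a probe that reads the negative of the term. Use a different class of the chain for each term, so that classes have at most three members. Let $X\to Y$ be the root and child created for the added constraint $r(y)$.

Consider a tilt. The appended terms force all arguments to have the same domain $D$. Condition (T1) at $Y_L$ and its parents says that the tilt of $Y_L$ is $L+c$ for a constant $c$. By (T2), the readings solve the system. The tilt of $Y$ is nonzero exactly when $r$ is nonconstant.

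Conversely, given a solution, install $(-1)^t\varphi$ in $\varphi^t$. Give each $Y_L$ the tilt $L+c$ and each null root the tilt zero. Then (T1) and (T2) hold, and Lemma 1 gives the equivalence. The remaining claims are immediate from the construction. □

*Proof of Theorem 1(a).* Take the forms of Lemma 2. Let $N$ be 30 plus the maximum of $|\ell(z,z')|$ over all the forms and all $z,z'\in[-26,26]^7$. Use unary unknowns $r$ and $z=(z_1,\dots,z_7)$, binary unknowns $g_0,\dots,g_k$, and the constraints
$$z_1(y)-r(a),\tag{3}$$
$$g_j(a,y)-N\,r(b),\tag{4}$$
$$(N+J)\,r(y)-g_j(a,b)-\ell(z(a),z(b))\qquad(\ell\in\mathcal L_j).\tag{5}$$

Suppose that a solution has nonconstant $r$, and scale it so that $\operatorname{osc}r=1$. We claim that $\{z(a)-z(a'):a,a'\in D\}$ is a trap. By (3) and (★), $\operatorname{osc}z_1>1$.

Now fix $a,a'$ and $j$. Apply (4) at $a$ with $b$ maximizing $r$, and at $a'$ with $b$ minimizing $r$. A mixed row has a nonnegative entry and a nonpositive entry, so there are $y,y'$ with
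$$g_j(a,y)-g_j(a',y')\ge N.$$
By (5) and (★), the function $g_j(a,b)+\ell(z(a),z(b))$ has oscillation less than $N+J$. Subtracting gives
$$\ell\big(z(a)-z(a'),\ z(y)-z(y')\big)<J\qquad\text{for all }\ell\in\mathcal L_j .$$
This proves the claim, so there is no match.

Conversely, suppose that there is no match, and take the trap $Z$ of Lemma 2. Let $D=Z\times\{\pm1\}$, with $z$ and $r$ the two projections. Choose one $j$-successor for each point and each $j$. Put $g_j(a,b)=(N+\delta)\,r(b)$ if $z(b)$ is the chosen $j$-successor of $z(a)$, and $g_j(a,b)=0$ otherwise.

The rows of (3) take both signs because $Z=-Z$, and those of (4) do so because $\delta>0$. For small $\delta$ we have $|g_j+\ell|<N+J$ everywhere, so the rows of (5) take both signs too. By Lemma 3, $P(y\mid x)$ is s-recoverable exactly when there is a match. □

### Two variables per table

The chains above need a third member in each class to pass a function to a constraint. With only two members, we instead route the function through the constraints themselves and work with its oscillation.

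A *magnitude system* has nonnegative unknowns, each a constant or a function on $D$ or $D^2$, including a distinguished constant $u$. A term is a constant unknown, a unary unknown evaluated at $a$ or at $b$, or a binary unknown evaluated at $(a,b)$. There are three kinds of constraints. Each has an exact and a weak meaning.

| Kind | Exact meaning | Weak meaning |
|---|---|---|
| (A) | $\varphi_0>\varphi_1+\dots+\varphi_m$ everywhere | $\ge$ everywhere, and $>$ where the right side is positive |
| (B) | $\varphi_0=\varphi_1+\dots+\varphi_m$ everywhere | $\le$ everywhere |
| (C) | for each $a$, $g(a,\cdot)-c$ takes both signs | for each $a$, some $b$ has $g(a,b)\ge c$ |

In (C), $c$ is a constant unknown. We require that every unknown occur in some constraint (A). We also require that each unknown occur at most once in all constraints (B) and (C) together, and that $u$ occur in none of them.

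**Lemma 4.** *From a magnitude system one can construct a diagram and query as in Theorem 1(b) with the following properties. If there is an exact solution with $u>0$, then $P(y\mid x)$ is not s-recoverable. If $P(y\mid x)$ is not s-recoverable, then there is a weak solution with $u>0$.*

*Proof.* Create two roots $A,B$ that form one class and are parents of $S$. Their domain will be $D$.

If $\varphi$ occurs $n$ times in constraints (A), create probe classes $\varphi^0,\dots,\varphi^n$. Such a probe has one leading parent, whose value we write $\omega$, followed by the arguments of $\varphi$. These arguments are supplied by $A$ and $B$ unless stated otherwise. Given a tilt, let $\hat\varphi$ be the reading of $\varphi^0$ and set
$$\varphi=\operatorname{osc}_\omega\hat\varphi .$$
We describe each gadget and check that these functions satisfy the corresponding weak constraint.

*(A).* Create a class with two free members. Each has as parents $A$, $B$ and its own null roots $\Omega_1,\dots,\Omega_m$. Write $\Omega_0$ for the member itself. Suppose that term $i$, for $0\le i\le m$, is the $t$-th occurrence of $\varphi$. Attach a probe with leading parent $\Omega_i$, of class $\varphi^{t-1}$ in the first copy and of class $\varphi^t$ in the second.

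Condition (T1) at the two copies of $\Omega_i$ shows that these two readings differ by a function independent of $\omega$. So all readings along the chain equal $\hat\varphi$ up to such functions. The tilt of the new class is therefore
$$-\sum_{i=0}^m\hat\varphi_i(\omega_i,\cdot)+\rho(a,b)$$
for some function $\rho$. Applying (★) at each fixed $(a,b)$ gives the weak constraint.

*(B).* Create a null root and make it the leading parent of one probe from each class $\varphi_i^0$. Then $\sum_{i=0}^m\hat\varphi_i$ is independent of $\omega$. The triangle inequality for oscillations gives the weak constraint.

*(C).* Create a class $\kappa=\{B',B''\}$. The variable $B'$ is free, and its parents are null roots $A',\Omega,\Omega'$. Attach probes of two new classes to $(\Omega,A',B')$ and $(\Omega',A',B')$, and join these classes by a negator. If $\gamma$ is the first reading, (T1) gives
$$f_\kappa(b\mid a,\omega,\omega')=\gamma(\omega',a,b)-\gamma(\omega,a,b)+\text{const}.$$
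Rows with $\omega=\omega'$ are constant, so the constant is zero by (T2).

The variable $B''$ is a parent of $S$. Its parents are $A$, a null root $\Omega''$, and a new unshared root that is a parent of $S$. Attach a probe of class $g^0$ to $(\Omega'',A,B'')$ and a probe of class $c^0$ to $\Omega''$. This forces $B''$, and hence $B'$, to have domain $D$. Condition (T1) at $\Omega''$ says that $\hat g+\hat c-\gamma$ is independent of $\omega$.

Let $\omega$ minimize $\hat c$ and let $\omega'$ maximize it. Then
$$f_\kappa(b\mid a,\omega,\omega')=c+\hat g(\omega',a,b)-\hat g(\omega,a,b).$$
For each $a$, some entry $b$ of this row is nonpositive, and that $b$ has $g(a,b)\ge c$.

*The query.* Create a null root $X$, a free child $Y$ in its own class, and a probe of class $u^0$ whose parent is $Y$. The tilt of $Y$ is $-\hat u(y)$ plus a constant. It is nonzero exactly when $u>0$.

Every class has at most two members. By Lemma 1, we have proved the second claim.

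For the first claim, take an exact solution. Let every leading parent have domain $\{\pm1\}$. Install $\hat\varphi=\omega\varphi/2$ in all the classes $\varphi^t$, reversing the sign if $\varphi$ is the left side of a constraint (B) or the constant of a constraint (C). Take $\rho=0$ in each gadget (A). In each gadget (C), install $\gamma=\hat g+\hat c$ and $-\gamma$ in the two new classes, and use the formula above for $f_\kappa$. Give $Y$ the tilt $-\hat u$ and all roots the tilt zero.

Condition (T1) holds by construction, using the exact equalities in (B). Rows in the gadgets (A) take both signs by the strict inequalities. Rows of $f_\kappa$ are zero or $\pm(g(a,\cdot)-c)$, and so are mixed. This is a tilt that is nonzero at $Y$. □

*Proof of Theorem 1(b).* We first show how to impose a strict homogeneous integer linear inequality among terms. Rearrange it as $L<\varphi_1+\dots+\varphi_m$, with both sides sums of terms, after adding $u$ to each side. Introduce a new binary unknown $\sigma$ and new unknowns $\psi_i$ with the same arguments as the $\varphi_i$. Impose
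$$\sigma>L,\qquad\sigma=\psi_1+\dots+\psi_m,\qquad\varphi_i>\psi_i .$$
A weak solution with $u>0$ satisfies the original strict inequality. Conversely, positive functions that satisfy the inequality extend to an exact solution, by taking $\psi_i=(1-\epsilon)\varphi_i$ for small $\epsilon>0$.

Take $\mathcal L_j$, $J$ and $N$ as in part (a), and put $J_j=J$ for $j\le k$. Add an index $k+1$, with the single form $\ell(z,z')=-z'_1$ and $J_{k+1}=-1$. Use unary unknowns $p_1,\dots,p_7$, and abbreviate $z_i=p_i-27u$. For each $j\le k+1$, impose (C) on new unknowns $g_j,c_j$, together with
$$c_j>Nu,\qquad g_j(a,b)+\ell(z(a),z(b))<(N+J_j)\,u\quad(\ell\in\mathcal L_j).$$

Take a weak solution with $u>0$, scaled so that $u=1$. For each $a$ and $j$, some $b$ has $g_j(a,b)>N$. It follows that $\ell(z(a),z(b))<J_j$ for all $\ell\in\mathcal L_j$. For $j=k+1$ this says $z_1(b)>1$. Thus $z(D)$ is a trap, and there is no match.

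If there is no match, let $D$ be the trap of Lemma 2, which has at least two points. Put $u=1$, $p_i(a)=a_i+27$ and $c_j=N+\delta$. For each $a$ and $j$, choose one $b$ with $\ell(a,b)<J_j$ for all $\ell\in\mathcal L_j$. Set $g_j(a,b)=N+2\delta$ there, and $g_j=1$ elsewhere. For small $\delta>0$, these positive functions satisfy (C) exactly and satisfy all the strict inequalities. By Lemma 4, $P(y\mid x)$ is s-recoverable exactly when there is a match. □

**Corollary 1.** *Under either restriction of Theorem 1:*

1. *No sound calculus with mechanically checkable finite derivations establishes every true claim of s-recoverability.*
2. *No computable function of the diagram bounds the domain sizes needed to exhibit non-recoverability.*

*Proof.* For fixed domains, the existence of two models that violate Definition 2 is a first-order statement about real numbers, and is decidable (Tarski 1951). A computable bound would therefore decide recoverability. So would a complete calculus, by searching for a derivation and a counterexample in parallel. □

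## Recoverability in Thin Diagrams

The bound in Theorem 1(b) is optimal, because d-separation decides the case of singleton classes. We now show that the bound on parents in Theorem 1(a) is also optimal.

Call a diagram *thin* if no two families have two variables in common. This covers every diagram whose restriction to $\mathbf V$ has no undirected cycle, including those with at most one parent per variable. The sharing pattern and the parents of $S$ are arbitrary.

Each class $\tau$ has an *output port* $(\tau,0)$ and an *input port* $(\tau,i)$ for each parent position. In the family of $U$, the variable $U$ occupies $(\tau(U),0)$ and its $i$-th parent occupies $(\tau(U),i)$. Let the vector $n_V$ count how often $V$ occupies each port, and put
$$\Theta=\{\theta\in\mathbb R^{\text{ports}}:\ n_V\cdot\theta=0\text{ for every free }V\}.$$

Define procedure *Prune* as follows:

1. Let $\mathcal N$ be the set of all classes.
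2. For each $\sigma\in\mathcal N$, test the feasibility of the following linear program. Its unknowns are vectors $\theta^\tau\in\Theta$ for $\tau\in\mathcal N$, and numbers $c_\pi\ge0$ for input ports $\pi$, with $c_\pi=0$ on classes outside $\mathcal N$. For all $\tau\in\mathcal N$ and all input ports $\pi$, it requires
$$|\theta^\tau_\pi|\le c_\pi,\qquad \theta^\tau_{(\tau,0)}\ge\mathbf 1[\tau=\sigma]+\sum_{i\ge1}c_{(\tau,i)} .$$
3. If the program for some $\sigma$ is infeasible, delete that $\sigma$ and return to step 2. Otherwise output $\mathcal N$.

Let $\Theta_{\mathcal N}$ consist of the vectors in $\Theta$ that vanish on all ports of classes outside the output $\mathcal N$.

For a query $P(y\mid\mathbf x)$, let $\mathbf W$ consist of $Y$, $\mathbf X$ and their ancestors. The moral graph on $\mathbf W$ joins two variables if both lie in the family of some member of $\mathbf W$. Let $\mathbf C$ be the component of $Y$ after deleting $\mathbf X$ from this graph. Let $n_V^{\mathbf W}$ count the ports that $V$ occupies in families of members of $\mathbf W$.

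**Theorem 2.** *In a thin shared diagram, Prune returns exactly the classes whose tables are not s-recoverable. Moreover, $P(y\mid\mathbf x)$ is s-recoverable if and only if*
$$n_V^{\mathbf W}\cdot\theta=0\qquad\text{for all }V\in\mathbf C,\ \theta\in\Theta_{\mathcal N}.\tag{6}$$
*Both tests take polynomial time.*

The proof needs a way to transfer a disagreement about $\mathbf C$ to $Y$ while respecting the sharing.

**Lemma 5.** *In any shared diagram, if $P(\mathbf c\mid\mathbf x)$ is not s-recoverable, neither is $P(y\mid\mathbf x)$.*

*Proof.* Take two models with the same biased distribution that disagree on $P(\mathbf c\mid\mathbf x)$. Give every variable a second component, generated by the same rule in both models. The variable draws a uniform *name* $U$ from its class and a uniform *guess* $\gamma$ from the original domain of $\mathbf C$. Say that its parents *confirm* a guess $\gamma'$ if, whenever the $i$-th parent $U_i$ of $U$ lies in $\mathbf C$, the variable's own $i$-th parent has second component $(U_i,\gamma')$. The second component is:

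- $(U,\gamma)$, if $U\in\mathbf C$, the parents confirm $\gamma$, and $\gamma_U$ equals the variable's first component;
- $U$, if $U\in\mathbf X$ and the parents confirm some guess;
- $\bot$, otherwise.

The rule is the same for all members of a class. Selection ignores second components, so the biased distributions still agree.

Let $E$ be the event that each member of $\mathbf X$ shows its true name. Let $E'$ be the event that $E$ holds and $Y$ also shows its true name. Both events have positive probability.

Identify each original domain with a cyclic group. The differences between the guesses and the true value of $\mathbf C$ are uniform and jointly independent of the first components. By induction along the DAG, these differences and the drawn names determine which members of $\mathbf C\cup\mathbf X$ show their true names. Hence $E$ and $E'$ are independent of the first components.

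Each member of $\mathbf C$ has a directed path to $\mathbf X\cup\{Y\}$ that stays in $\mathbf C$ before its last vertex. On $E'$, therefore, all members of $\mathbf C$ show their true names. Their guesses agree along every moral edge within $\mathbf C$, and each guess is correct in its owner's coordinate. So the guess of $Y$ is the true value of $\mathbf C$, and
$$P\big(Y\text{ shows }(Y,\mathbf c)\mid\mathbf x,E\big)=P(E'\mid E)\,P(\mathbf c\mid\mathbf x).$$
The enlarged models thus disagree on the query. Mixing the rule with a little uniform noise makes the tables positive and preserves the disagreement. □

*Proof of Theorem 2.* Call a port *active* if some free variable occupies it, and consider any tilt. Suppose that a free variable $V$ and another variable $V'$ lie in one family. By thinness, that family's term is the only term of $F$ that involves both. Its second difference in $(v,v')$ therefore vanishes, by (T1). It follows that
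$$f_\tau=\sum_{\pi\text{ an active port of }\tau}\varphi_\pi(v_\pi)+h_\tau,$$
where $h_\tau$ depends only on the arguments at inactive ports.

For two elements $v,v'$ of a domain $D$, define $\theta(v,v')_\pi=\varphi_\pi(v)-\varphi_\pi(v')$ at active ports with domain $D$, and zero at other ports. Condition (T1) gives $\theta(v,v')\in\Theta$.

*Prune deletes only recoverable classes.* Assume this for the earlier deletions, and take a tilt with $f_\sigma\ne0$. It vanishes outside the current $\mathcal N$. Put $c_\pi=\operatorname{osc}\varphi_\pi$ at active input ports, and $c_\pi=0$ at the other input ports.

If $(\tau,0)$ is inactive, let $\theta^\tau$ be a large multiple of the unit vector at that port. Otherwise let $\theta^\tau=\theta(v,v')$, where $v$ maximizes and $v'$ minimizes $\varphi_{(\tau,0)}$. Using (★) in the latter case, we get $\theta^\tau_{(\tau,0)}\ge\sum_{i\ge1}c_{(\tau,i)}$, with strict inequality for $\tau=\sigma$. After scaling, the program for $\sigma$ is feasible.

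*The remaining classes are not recoverable.* Suppose that the final $\mathcal N$ is nonempty. Add feasible solutions of all its programs, so that $\theta^\tau_{(\tau,0)}>\sum_{i\ge1}c_{(\tau,i)}$ for every $\tau\in\mathcal N$. Give all variables the domain $\mathcal N\times\{\pm1\}$, and put
$$\varphi_\pi(\sigma,\pm1)=\pm\theta^\sigma_\pi,\qquad f_\tau=\sum_{i\ge0}\varphi_{(\tau,i)}(v_i).\tag{7}$$
Condition (T1) holds because each $\theta^\sigma$ lies in $\Theta$. For $\tau\in\mathcal N$, every row takes both signs. For other classes, the input terms vanish and each row has a symmetric range, so it is mixed. Thus (7) is a tilt that is nonzero on every class in $\mathcal N$.

*The query.* The factorization of $P(\mathbf w)$ gives $P(\mathbf c\mid\mathbf x)=P(\mathbf c\mid\mathbf w\setminus\mathbf c)$. Two models therefore agree on this distribution exactly when
$$\Lambda=\log\frac{P'(\mathbf w)}{P(\mathbf w)}=\sum_{U\in\mathbf W}f_{\tau(U)}(u\mid pa_U)$$
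depends on no member of $\mathbf C$.

Assume (6), and let $V\in\mathbf C$. Every port of a class in $\mathcal N$ that is counted by $n_V^{\mathbf W}$ is active, since otherwise its unit vector would violate (6). So, in any tilt, changing $V$ from $v'$ to $v$ changes $\Lambda$ by $n_V^{\mathbf W}\cdot\theta(v,v')$. This is zero because $\theta(v,v')\in\Theta_{\mathcal N}$. Hence $P(\mathbf c\mid\mathbf x)$ is s-recoverable, and so is $P(y\mid\mathbf x)$.

Suppose instead that (6) fails for some $V$ and $\theta$. Append a coordinate $\rho\in\{\pm1\}$ to the domain in (7), and add $\epsilon\theta_\pi\rho$ to each $\varphi_\pi$. For small $\epsilon>0$ this is still a tilt, and $\Lambda$ now depends on $V$. By Lemma 5, $P(y\mid\mathbf x)$ is not s-recoverable.

Finally, Prune solves at most quadratically many linear programs of polynomial size, and (6) can be checked by Gaussian elimination. □

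## Recoverability with Binary Variables

When the domains are given, recoverability is decidable, as noted in the proof of Corollary 1. Fixing the domains can nevertheless make an easy case hard.

**Theorem 3.** *If only binary models are allowed, deciding s-recoverability is coNP-hard, even when every variable in $\mathbf V$ has at most one parent and every class has at most three members.*

*Proof.* It is NP-complete to decide whether a set can be 2-colored so that no triple in a given list is monochromatic (Lovász 1973). Apply Lemma 3 to the constraints $z_i(y)-r(a)$, one for each element $i$, and $3r(y)-z_i(a)-z_j(a)-z_k(a)$, one for each listed triple.

For $|D|=2$, let $\Delta\varphi$ be the difference between the two values of $\varphi$, taken in a fixed order. If $\Delta r\ne0$, then (★) gives
$$|\Delta z_i|>|\Delta r|,\qquad|\Delta z_i+\Delta z_j+\Delta z_k|<3|\Delta r| .$$
The signs of the $\Delta z_i$ therefore form a valid coloring. Conversely, a valid coloring $\chi_i\in\{\pm1\}$ gives the solution $D=\{\pm1\}$, $r(a)=a$, $z_i(a)=2\chi_ia$. The query is thus recoverable exactly when no valid coloring exists. □

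## Conclusions

The complete test of Bareinboim, Tian, and Pearl relies on every variable having a table of its own. Theorem 1 shows that, over unspecified finite domains, equalities between pairs of tables already rule out any complete algorithm or calculus. Theorem 2 extends the test to all thin diagrams and places the boundary between one and two parents per variable. Theorem 3 shows that restricting to binary variables leaves the problem coNP-hard.

These are worst-case results, and the diagrams we construct give $S$ many parents. We have not settled the case in which variables have at most two parents and classes also have at most two members, or the case in which $S$ has boundedly many parents.
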